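\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}

\title{Identification of the nonlinear dimensionality of curve time series\\ in analytic Langevin factor models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dimension of a curve time series usually means the dimension of a linear span. That number can change when the curves are transformed, and one factor acting nonlinearly can make it infinite. We study instead the number $q$ of factors. They follow a stationary Langevin diffusion on $\R^q$ with an unknown real-analytic potential satisfying a mild tail condition. Given the factors, the curves are independent, with an unknown law that depends analytically on the current factor value. The noise need not be small or additive, and the dependence need not be injective. We prove that, once independent factors with no effect on the curves are discarded, the law of the series determines $q$. No genericity assumption is made. For $q\le3$ the law determines the whole model up to a rigid motion, and there are counterexamples to this in every dimension $q\ge4$. Under growth bounds and a spectral gap, an estimator based on wavelet coefficients recovers $q$ with an error probability decaying at any prescribed subexponential rate. With noisy curves, no consistent estimator attains an exponential rate.
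\end{abstract}

\section{Introduction}

Fertility schedules, yield curves and densities of intraday returns are recorded as sequences of functions. Most models for such data assume that a few unobserved factors account for their evolution. The first task is to count these factors, and it is difficult because the noise in each curve may be as large as the signal.

Hall and Vial (2006) assess the dimension when the noise vanishes asymptotically. Bathia et al.\ (2010) allow persistent noise, observing that white noise does not enter the autocovariances at positive lags. Fonseca and Pinheiro (2018) carry this method over to wavelet coefficients and aggregate data. In all three works the dimension is that of a linear span. The last one, however, applies the method to logarithms of rates and to thresholded curves, and proposes it for square roots of densities. Linear dimension is not preserved by such operations. The curves $X_t(u)=\exp(\xi_tu)$, with $\xi_t$ scalar and Gaussian, span an infinite-dimensional space, while their logarithms span a line. This raises the question of whether the number of factors is determined by the data when both their action on the curves and the noise are unknown.

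Several lines of research give partial answers. Leh\'ericy (2019) estimates the order of a hidden Markov model with finitely many states. For continuous states, Hu and Shum (2012) obtain identification from the injectivity of observation operators, and Gassiat et al.\ (2020) separate a signal from additive independent noise of unknown law. Nonlinear factors are identified by Singer and Coifman (2008), H\"alv\"a et al.\ (2021) and Wang et al.\ (2026) when the map from factors to signal is injective. The closest setting to ours is that of Hasan et al.\ (2020), who identify a discretized latent diffusion up to an isometry. They assume an injective map and a given additive noise law, and their guarantee for the dimension covers noiseless linear maps. Gulati et al.\ (2026) estimate dimensions from noisy data through mutual information. Without injectivity, Gross (2020) and Assaad (2026) prove reconstruction theorems in which the latent dynamics are prescribed.

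Here the factors follow a reversible diffusion with a constant diffusion matrix. Its potential and the conditional law of a curve are unknown, and both are real analytic in the factors. We call a model \emph{reduced} if it contains no independent group of factors that leaves the curves unaffected. Under a mild tail condition we prove the following.
\begin{enumerate}
\item Any two reduced models of the same series have the same dimension (Theorem~\ref{T:dim}). Thus a model is minimal if and only if it is reduced, a nonlinear stochastic counterpart of the minimality theorem of Kalman (1963).
\item Every reduced model of dimension at most three is determined up to a rigid motion. In each higher dimension, both the dynamics and their action on the curves can fail to be determined (Theorem~\ref{T:rigid}).
\item Under growth bounds and a spectral gap, the dimension has a strongly consistent estimator that needs no prior upper bound on it (Theorem~\ref{T:est}).
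\end{enumerate}
There is no exceptional set of models in the first statement, and the third depends on this: the estimator must reject every competitor of the wrong dimension, however degenerate. The second statement shows that the first cannot be proved by reconstructing the factors. We show instead that the law of the curves determines how the free heat equation acts on the square root of the latent density. The dimension is read from the resulting rate of decay.

Section~\ref{S:model} introduces the model and Section~\ref{S:est} the estimator. Aggregate data and densities are treated in Section~\ref{S:cases}. All theorems are stated and proved in Section~\ref{S:theory}, and Section~\ref{S:disc} discusses their limits.

\section{Latent dimension of a curve time series}\label{S:model}

Let $I$ be a compact interval and $\phi_1,\phi_2,\dots$ an orthonormal wavelet basis of $L^2(I)$. The factors are the stationary solution, with density $e^{-U}$ on $\R^q$, of
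\begin{equation}\label{E:sde}
d\xi_s=-\nabla U(\xi_s)\,ds+\sqrt2\,dB_s .
\end{equation}
A constant nonsingular diffusion matrix and the sampling interval can be absorbed in a linear change of variables. The potential $U(x)=\sum_l b_lx_l^2/2+\text{const}$ gives independent Gaussian AR(1) factors with coefficients $e^{-b_l}$. Other potentials give dependent or multimodal factors.

Given the process $\xi$, the curves $Y_t\in L^2(I)$, $t\in\mathbb Z$, are independent with laws $K(\xi_t,\cdot)$. We call the kernel $K$ the \emph{channel}. The case $q=0$ corresponds to independent and identically distributed curves.

Let $\tau_1,\tau_2,\dots$ enumerate the functions $\cos\langle u,\cdot\rangle$ and $\sin\langle u,\cdot\rangle$, where $u$ is a finite rational combination of the $\phi_j$. Write $u_i$ for the element used in $\tau_i$. Each $\tau_i(Y_t)$ involves finitely many wavelet coefficients. The \emph{responses}
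\[
g_i(x)=\E\{\tau_i(Y_t)\mid \xi_t=x\}
\]
determine the channel. Put $\tau_0=g_0=1$. By a \emph{model} we mean a sequence $\theta=(U,g_1,g_2,\dots)$ with $\int e^{-U}=1$ and $|g_i|\le1$. We use the following conditions.
\begin{itemize}
\item[C1.] $U$ is real analytic on $\R^q$ and $\int e^{-U/2}<\infty$.
\item[C2.] Every $g_i$ is real analytic on $\R^q$.
\item[C3.] The model is \emph{reduced}: there is no orthogonal decomposition $x=(x_1,x_2)$, with $x_2$ of positive dimension, such that $U=U_1(x_1)+U_2(x_2)$ and no $g_i$ depends on $x_2$.
\end{itemize}
If C3 fails, $x_2$ can be deleted without changing the law of the curves. Hence every model satisfying C1 and C2 has a reduced version.

Two examples indicate the scope of C2. First, let
\begin{equation}\label{E:add}
Y_t=G(\xi_t)+\varepsilon_t ,
\end{equation}
where the wavelet coefficients of $G(x)$ are analytic in $x$, and the $\varepsilon_t$ are independent, identically distributed and independent of $\xi$. Then C2 holds for every noise law. Condition C3 holds if $G$ is invariant under no line of translations. When $G$ is affine and injective, $q$ is the linear dimension of the signal.

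Second, let $Y_t$ be drawn from an arbitrary measurable kernel evaluated at $\xi_t+\eta_t$, where $\eta_t$ is independent Gaussian white noise with nonsingular covariance. The responses are Gaussian convolutions of bounded functions, so C2 holds again.

For a word $w=(i_0,\dots,i_\ell)$ of nonnegative integers, define
\[
\mu_w(\theta)=\E\prod_{j=0}^{\ell}g_{i_j}(\xi_j).
\]
By conditional independence, this equals $\E\prod_j\tau_{i_j}(Y_j)$. As in Bathia et al.\ (2010), using distinct times removes the noise. Two models are \emph{equivalent} if all their moments $\mu_w$ agree. In particular, models generating the same law for $(Y_t)$ are equivalent.

We shall use the Schr\"odinger form of \eqref{E:sde}. Put
\[
\zeta=e^{-U/2},\qquad V=\frac{\Delta\zeta}{\zeta}=\frac{|\nabla U|^2}{4}-\frac{\Delta U}{2},\qquad H=-\Delta+V .
\]
An operator $-\Delta+W$ with $W$ smooth and real is essentially self-adjoint on $C_c^\infty(\R^q)$ if it is bounded below there (Wienholtz 1958). We identify $H\ge0$ with its closure. It is standard that \eqref{E:sde} does not explode, that $\ker H=\R\zeta$, and that multiplication by $\zeta$ turns the transition operator into $P=e^{-H}$ on $L^2(\R^q)$; see Bakry et al.\ (2014). Therefore
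\begin{equation}\label{E:word}
\mu_w(\theta)=\langle\zeta,\,g_{i_0}Pg_{i_1}\cdots Pg_{i_\ell}\,\zeta\rangle .
\end{equation}

\section{Wavelet based estimation of the latent dimension}\label{S:est}

Estimation requires a quantitative form of analyticity. Let $b_m(x)=me^{m|x|}$.
\begin{itemize}
\item[C4.] For some integer $m\ge1$, and all $x$, $i\ge1$ and multi-indices $\alpha$,
\[
U(x)\ge \frac{|x|}{m}-m,\qquad |\partial^\alpha U(x)|\le\alpha!\,b_m(x)^{|\alpha|+1},\qquad
|\partial^\alpha g_i(x)|\le\alpha!\,\{(1+\|u_i\|)b_m(x)\}^{|\alpha|}.
\]
\item[C5.] The norm $\lambda$ of $P$ on $\zeta^\perp$ is less than one.
\end{itemize}
Neither $m$ nor $\lambda$ is assumed known. The requirements on $U$ hold for polynomials with a positive definite leading form. Those on $g_i$ hold in \eqref{E:add} when $G$ is a polynomial, and always in the second example above.

To measure how far a model is from violating C3, set
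\[
\kappa(\theta)=\min_Q\max_{|x|\le1}\Big\{\|Q\nabla^2U(x)(I-Q)\|+\sum_{i\ge1}2^{-i}\min(1,|Q\nabla g_i(x)|)\Big\},
\]
where $Q$ ranges over the nonzero orthogonal projections of $\R^q$. Put $\kappa=\infty$ if $q=0$. By analyticity, C3 is equivalent to $\kappa(\theta)>0$. Let $\Theta_{q,m}$ be the set of $q$-dimensional models that satisfy C4 with constant $m$ and have $\kappa\ge1/m$. Their responses are not required to come from a channel. Arrange these sets in a sequence $\Theta^1,\Theta^2,\dots$.

Enumerate the words so that the $k$-th has at most $k$ letters, and write $\mu_k$ for its moment. If that word is $(i_0,\dots,i_\ell)$, compute from $Y_1,\dots,Y_n$
\[
\hat\mu_k=\frac1{n-\ell}\sum_{t=1}^{n-\ell}\prod_{j=0}^\ell\tau_{i_j}(Y_{t+j}),
\qquad\text{and let}\qquad
D_n(\theta)=\max_{k\le n/2}\frac{|\hat\mu_k-\mu_k(\theta)|}{k}.
\]
Fix tolerances $\epsilon_n\to0$ with $n\epsilon_n^2\to\infty$. The estimator $\hat q_n$ is the dimension of the first $\Theta^j$ that contains a model with $D_n(\theta)\le\epsilon_n$. It is zero if there is no such set. Selecting among countably many closed sets in this way follows Dembo and Peres (1994). The difficulty is to show that sets of different dimensions never produce the same moments.

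\section{Aggregate data and densities}\label{S:cases}

\subsection{Aggregation of curves}

Fonseca and Pinheiro (2018) consider $\mathcal Y_t=\sum_{s=0}^{p}\omega_sY_{t-s}$ with known weights. Suppose that $\omega(z)=\sum_s\omega_sz^s$ has no zero on the unit circle, as is true of the weights in their simulations. Let $\sum_jc_jz^j$ be the Laurent series of $1/\omega$ on that circle. Then $\sum_{|j|\le N}c_j\mathcal Y_{t-j}-Y_t$ is a combination of at most $2p$ curves with coefficients tending to zero. By stationarity it tends to zero in probability. So the law of $(\mathcal Y_t)$ determines that of $(Y_t)$, and Theorems~\ref{T:dim} and~\ref{T:rigid} apply to the aggregate series.

\subsection{Time series of densities}

Suppose that period $t$ yields $N\ge1$ independent draws from a density $f_{\xi_t}$, where $x\mapsto f_x\in L^1(I)$ is real analytic. This covers
\[
f_x\propto\exp\Big(\sum_lx_l\varphi_l\Big)\qquad\text{and}\qquad f_x\propto\Big(\varphi_0+\sum_lx_l\varphi_l\Big)^2
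\]
for bounded, linearly independent functions $\varphi_l$. Let $Y_t$ be any fixed measurable function of the draws. It may be a histogram, a thresholded wavelet estimate, or the square-root estimate of Pinheiro and Vidakovic (1997). Each response is a bounded $N$-linear form evaluated at $(f_x,\dots,f_x)$, so C2 holds. Theorem~\ref{T:dim} therefore gives the same dimension for every such estimate and every $N$, provided C3 is retained. For this it suffices that the law of the estimate be invariant under no line of translations of $x$.

\section{Theoretical results}\label{S:theory}

In the three propositions below, $\theta$ and $\theta'$ are equivalent models satisfying C1 and C2. Primes refer to the second model. Proposition~\ref{P:J} constructs an operator between the two latent spaces. Proposition~\ref{P:flow} shows that it intertwines the potentials as soon as it intertwines one pair of functions with nondegenerate Hessians. Proposition~\ref{P:hess} is the geometric result that supplies such a pair.

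\begin{prop}\label{P:J}
Let $\cH$ be the smallest closed subspace of $L^2(\R^q)$ that contains $\zeta$ and is invariant under all $g_i$ and all $F(H)$, with $F$ bounded and Borel. There is an operator $J:L^2(\R^q)\to L^2(\R^{q'})$ that maps $\cH$ isometrically onto $\cH'$, vanishes on $\cH^\perp$, and satisfies
\[
J\zeta=\zeta',\qquad J^*\zeta'=\zeta,\qquad Jg_i=g_i'J,\qquad JF(H)=F(H')J .
\]
\end{prop}

\begin{proof}
Consider the identity
\begin{equation}\label{E:F}
\langle\zeta,g_{i_0}F_1(P)g_{i_1}\cdots F_\ell(P)g_{i_\ell}\zeta\rangle
=\langle\zeta',g'_{i_0}F_1(P')g'_{i_1}\cdots F_\ell(P')g'_{i_\ell}\zeta'\rangle .
\end{equation}
By \eqref{E:word}, it holds when each $F_j$ is a positive integer power. With the other functions fixed, the difference of the two sides is $\int F_j\,d\nu$ for a finite signed measure $\nu$ on $[0,1]$. This measure has no atom at zero, because $P$ and $P'$ are injective. If its moments of positive order vanish, the Weierstrass theorem gives $\nu=0$. Treating $F_1,\dots,F_\ell$ in turn proves \eqref{E:F} for all bounded Borel functions.

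The pairs $(B,B')$ of operators in \eqref{E:F} span an algebra closed under adjoints. Applying the identity to $B^*B$ gives $\|B\zeta\|=\|B'\zeta'\|$ on this algebra. As in the uniqueness proof for the Gelfand--Naimark--Segal representation, set $JB\zeta=B'\zeta'$, extend by continuity, and let $J=0$ on $\cH^\perp$. Both $\cH$ and $\cH^\perp$ are invariant under every $B$, so $JB=B'J$.
\end{proof}

Call a pair $(D,D')$ of differential operators with real-analytic coefficients \emph{linked} if
\[
JD\chi=D'J\chi\quad\text{as distributions, for all }\chi\in C_c^\infty(\R^q).
\]
Since $D$ preserves $C_c^\infty$, linked pairs form an algebra. It contains $(g_i,g_i')$. It also contains $(H,H')$, because $J$ intertwines the resolvents. Let $\cS$ be the subalgebra of linked pairs of functions. We usually name a pair by its first member, with every operation performed on both members.

Test functions are a core for multiplication by a continuous function. So for $a\in\cS$, the operator $J$ intertwines the resolvents of $a$ and $a'$, and hence their spectral projections. A monotone class argument then gives $JF(a_1,a_2,\dots)=F(a_1',a_2',\dots)J$ for any sequence in $\cS$ and any bounded Borel $F$. This has two consequences.
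\begin{itemize}
\item[(A)] The sequences $(a_j(\xi_0))_j$ and $(a_j'(\xi'_0))_j$ have the same law. To see this, apply the identity to $\zeta$ and pair with $\zeta'$.
\item[(B)] A pair of analytic functions belongs to $\cS$ if its members are, almost everywhere, the same Borel function of $(a_j)$ and of $(a_j')$. This follows by truncation.
\end{itemize}

Write $\Gamma(a,b)=\nabla a\cdot\nabla b$ and
\[
Z(a)=-\tfrac12[H,a]=\nabla a\cdot\nabla+\tfrac12\Delta a .
\]
If $a,b\in\cS$, then $Z(a)$ is linked and $\Gamma(a,b)=[Z(a),b]$ belongs to $\cS$.

\begin{prop}\label{P:flow}
Let $f\in\cS$ and $\Phi_z(x)=x+z\nabla f(x)$.
\begin{itemize}
\item[(i)] For $a\in\cS$ and $z\in\R$, both $a\circ\Phi_z$ and $\partial_z(a\circ\Phi_z)$ belong to $\cS$.
\item[(ii)] For $z\in\R$, $V\circ\Phi_z-V$ belongs to $\cS$.
\item[(iii)] If neither $\det\nabla^2f$ nor $\det\nabla^2f'$ vanishes identically, then $V\in\cS$.
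\end{itemize}
\end{prop}

\begin{proof}
Put $S=\nabla^2f$, $j_z=\det(I+zS)$ and $T_z\chi=j_z^{1/2}\,\chi\circ\Phi_z$. Expansion at $z=0$ gives a formal series $T_z=\sum_kz^kT^{(k)}$ of differential operators with analytic coefficients, where $T^{(0)}=I$. We first show that each $T^{(k)}$ is linked.

Locally in $x$ and for small $z$, define $w_z$ by $w_z\circ\Phi_z=f+z|\nabla f|^2/2$. Differentiation gives
\[
\nabla w_z\circ\Phi_z=\nabla f,\qquad \partial_zw_z=-\tfrac12\Gamma(w_z,w_z),\qquad \partial_z\log j_z=(\Delta w_z)\circ\Phi_z .
\]
The second equation and $w_0=f$ show recursively that all Taylor coefficients of $w_z$ lie in $\cS$. The other two give $\partial_zT_z=T_zZ(w_z)$. By induction, the coefficients of $T_z$ are linked, and so are those of its formal inverse. It follows that the Taylor coefficients of
\begin{equation}\label{E:conj}
T_z\,a\,T_z^{-1}=a\circ\Phi_z\qquad\text{and}\qquad T_zHT_z^{-1}=L_z+V\circ\Phi_z
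\end{equation}
are linked. Here, by the chain rule,
\[
L_z=-\sum_{i=1}^q(\Pi_z)_i^2,\qquad \Pi_z=(I+zS)^{-1}\Big(\nabla-\frac{\nabla j_z}{2j_z}\Big).
\]

For test functions $\chi$ on $\R^q$ and $\eta$ on $\R^{q'}$, define the defect of a pair of operators by
\[
\mathcal D(D)=\int (JD\chi)\,\eta-\int(J\chi)\,D'^{\top}\eta ,
\]
where $\top$ denotes the formal transpose. A pair is linked exactly when all its defects vanish. The function $z\mapsto\mathcal D(a\circ\Phi_z)$ is real analytic on $\R$ and has zero Taylor series at the origin. Thus it vanishes together with its derivative, which proves (i).

Let $k$ be the largest rank of $S$, and $\Omega$ the open set where it is attained. By analyticity, the complement of $\Omega$ has measure zero. Define $\Omega'$ likewise, and take $\chi$ and $\eta$ supported in $\Omega$ and $\Omega'$.

Since $S$ is symmetric, $z^{-k}j_z$ and $z^{-k}\operatorname{adj}(I+zS)$ are polynomials in $1/z$ with coefficients analytic in $x$. The first is nonzero at $1/z=0$ throughout $\Omega$. Consequently $A(z)=\mathcal D(L_z)$ is holomorphic on the Riemann sphere, including infinity, outside the set
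\[
\Lambda=\{-1/\sigma:\ \sigma\text{ is a nonzero eigenvalue of $S$ on $\operatorname{supp}\chi$ or of $S'$ on $\operatorname{supp}\eta$}\}.
\]
The ranks are constant on these supports, so $\Lambda$ is a compact subset of $\R\setminus\{0\}$.

The function $E(z)=\mathcal D(V\circ\Phi_z)$ is real analytic on $\R$. It therefore extends holomorphically to a thin open rectangle containing $\Lambda\cup\{0\}$. By \eqref{E:conj}, $A+E=0$ near zero. The rectangle with $\Lambda$ removed is connected, so $A=-E$ there. Hence $A$ extends holomorphically to the whole sphere, and $A$ and $E$ are constant by Liouville's theorem.

This gives $\mathcal D(V\circ\Phi_z-V)=0$. Under the hypothesis of (iii), $\Pi_z$ and $\Pi_z'$ vanish at $z=\infty$, so $A=0$ and $\mathcal D(V)=E(0)=0$. Both conclusions concern multiplication by locally bounded functions. They extend to all test functions by $L^2$ approximation with supports in a fixed compact set, since $J$ is bounded and $\Omega,\Omega'$ have full measure.
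\end{proof}

The next proposition concerns the first members of the pairs in $\cS$, and holds equally for the second members. Let $r$ be the largest dimension of $\operatorname{span}\{\nabla a(x):a\in\cS\}$ as $x$ varies. Choose $h_1,\dots,h_r\in\cS$ such that
\[
\delta=\det(m_{ij})\not\equiv0,\qquad\text{where } m_{ij}=\Gamma(h_i,h_j).
\]
Wherever $r$ gradients from $\cS$ are independent, they span all the others. Finally, let
\[
\cK=\{v\in\R^q:\ \partial_va\equiv0\text{ for all }a\in\cS\}.
\]

\begin{prop}\label{P:hess}
\begin{itemize}
\item[(i)] Suppose that all members of $\cS$ are constant on a connected set $C\subset\{\delta\ne0\}$. Then, for each $f\in\cS$, the eigenvalues of $\nabla^2f$ are constant on $C$.
\item[(ii)] There is $f\in\cS$ with $\ker\nabla^2f=\cK$ on a nonempty open set.
\end{itemize}
\end{prop}

Part (i) is a version of equifocality for Riemannian foliations (Alexandrino and T\"oben 2008); Mendes and Radeschi (2020) relate such foliations to algebras of functions. The straight lines used for (ii) are classical (Hartman and Nirenberg 1959). The algebra is essential in (ii), because a single polynomial can have a singular Hessian everywhere without being invariant in any direction (Gordan and Noether 1876).

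\begin{proof}
The case $r=0$ is trivial, so let $r\ge1$.

(i) Write $S=\nabla^2f$. Near a point with $\delta\neq0$ and for small $z$, the $r$ gradients
\[
\nabla(h_i\circ\Phi_z)=(I+zS)\,(\nabla h_i)\circ\Phi_z
\]
are independent. Their span therefore contains $\nabla\{f+z\Gamma(f,f)/2\}=(I+zS)\nabla f$. Cancelling $I+zS$ shows that $\nabla f$ and the vectors $(\nabla h_i)\circ\Phi_z$ are linearly dependent. By analyticity this holds for all $x$ and all real $z$. So, wherever $\delta\circ\Phi_z\ne0$,
\begin{equation}\label{E:hor}
\nabla f=\sum_i c_i\,(\nabla h_i)\circ\Phi_z,\qquad c=(m_{ij}\circ\Phi_z)^{-1}\partial_z(h\circ\Phi_z).
\end{equation}
By Proposition~\ref{P:flow}(i), the $c_i$ are ratios of members of $\cS$, with denominator $\delta\circ\Phi_z$.

Let $\delta_z\in\cS$ be the Gram determinant of the gradients of the $h_i\circ\Phi_z$. On $C$, the product $\delta_z\cdot(\delta\circ\Phi_z)$ depends only on $z$. It is analytic in $z$ and nonzero at $z=0$, so it has countably many zeros.

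Fix any other $z$, and suppose that $(I+zS(y))v=0$ at some $y\in C$. Then $v$ is orthogonal to the $r$ independent vectors $\nabla(h_i\circ\Phi_z)(y)$, and hence to all gradients from $\cS$ at $y$. Thus both $c$ and $\Phi_z$ have zero derivative along $v$ at $y$. Differentiating \eqref{E:hor} gives $S(y)v=0$, so $v=0$. The eigenvalues of $S$ on $C$ therefore lie in a fixed countable set. When ordered they are continuous, and so they are constant.

(ii) Choose $f\in\cS$ whose Hessian $S$ attains the largest possible rank $k$, over all members of $\cS$ and all points. Work on the nonempty open set where $S$ has rank $k$ and $\delta\ne0$. Put $N(x)=\ker S(x)$. We claim that
\begin{equation}\label{E:vert}
\nabla a(x)\perp N(x)\qquad\text{for all }a\in\cS .
\end{equation}
Otherwise $f+\{a-a(x)\}^2/2$ would have at $x$ the Hessian $S+\nabla a\nabla a^\top$, which has rank $k+1$.

By the constant rank theorem, $\nabla f$ maps a neighbourhood of $x$ onto a $k$-dimensional manifold. Its tangent space at $\nabla f(y)$ is $N(y)^\perp$. Hence $N$ is constant along each local fibre of $\nabla f$. Since $N$ is also the tangent space of the fibre, the fibres are open pieces of affine subspaces.

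Let $v(\cdot)$ be a smooth local section of $N$. Then $\nabla f(y+sv(y))=\nabla f(y)$ for small $s$, and so for all $s$ by analyticity. Differentiate in $y$ at $x$. With $M=Dv(x)$ and $S_s=S(x+sv(x))$, we obtain
\[
S_s(I+sM)=S_0 .
\]
Let $Q$ be the orthogonal projection onto $N^\perp$, and let $+$ denote the Moore--Penrose inverse. For small $s$, the kernel of $S_s$ is $N(x)$. Therefore
\begin{equation}\label{E:aff}
Q+sQM=S_s^+S_0,\qquad S_s^+=S_0^++s\,QMS_0^+ .
\end{equation}
By \eqref{E:vert}, all members of $\cS$ are constant on this short segment. By (i), $S_s^+$ has constant Frobenius norm. An affine function of constant norm is constant, so $S_s^+=S_0^+$. The first identity in \eqref{E:aff} now gives $QM=0$.

Differentiating $Qv=0$ shows that every first derivative $\partial Q$ vanishes on $N$. Since $\partial Q$ is symmetric and $Q(\partial Q)Q=0$, it follows that $\partial Q=0$. So $N$ is a fixed subspace on an open set. It is contained in $\cK$ by \eqref{E:vert} and analyticity, and the reverse inclusion is immediate.
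\end{proof}

\begin{theorem}\label{T:dim}
If two equivalent models satisfy C1--C3, then $q=q'$. Hence, among equivalent models satisfying C1 and C2, those of smallest dimension are exactly the reduced ones. If two equivalent models satisfying C1--C3 both have Gaussian factors, their autoregressive coefficients agree, with multiplicities.
\end{theorem}

\begin{proof}
We first show that $\cK=\{0\}$. Take $f$ from Proposition~\ref{P:hess}(ii) and $v\in\cK$. The map $\Phi_z$ commutes with translations along $v$. By Proposition~\ref{P:flow}(ii), $V\circ\Phi_z-V$ is invariant under these translations. So $b=\partial_vV$ satisfies $b\circ\Phi_z=b$, and
\[
\nabla b(x)=(I+zS(x))\,\nabla b(\Phi_z(x))\qquad\text{for all }z\in\R .
\]
If $\sigma\ne0$ is an eigenvalue of $S(x)$, the choice $z=-1/\sigma$ shows that $\nabla b(x)$ is orthogonal to its eigenspace. Thus $\nabla b\in\ker S=\cK$ on an open set, and $\nabla b\in\cK$ everywhere by analyticity. It follows that $V=V_1(x_1)+V_2(x_2)$, with $x_1\in\cK^\perp$ and $x_2\in\cK$.

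Testing $H\ge0$ on products shows that each $-\Delta+V_j$ is bounded below. Let $H_j$ be its self-adjoint closure. The operator $H_1\otimes I+I\otimes H_2$ is essentially self-adjoint on the span of products of test functions, where it agrees with $H$. Its closure is therefore $H$. Hence $\ker H=\R\zeta$ is the tensor product of the lowest eigenspaces of $H_1$ and $H_2$. So $\zeta$ is a product and $U=U_1(x_1)+U_2(x_2)$. The $g_i$ lie in $\cS$ and do not depend on $x_2$. Condition C3 now forces $\cK=\{0\}$. In the same way, $\cK'=\{0\}$.

Proposition~\ref{P:hess}(ii) now gives $f_1,f_2\in\cS$ with $\det\nabla^2f_1\not\equiv0$ and $\det\nabla^2f_2'\not\equiv0$. (In dimension zero the determinant is one.) For all but finitely many $c$, the pair $f_1+cf_2$ satisfies the hypothesis of Proposition~\ref{P:flow}(iii). Hence $V\in\cS$, and the Laplacians $\Delta=V-H$ and $\Delta'=V'-H'$ are linked.

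Test functions are a core for $\Delta$, and an $L^2$ function with distributional Laplacian in $L^2$ belongs to the domain of $\Delta'$. So $J$ intertwines the resolvents, and $Je^{s\Delta}=e^{s\Delta'}J$. Applying this to $\zeta$ and pairing with $\zeta'$ gives
\[
\langle\zeta,e^{s\Delta}\zeta\rangle=\langle\zeta',e^{s\Delta'}\zeta'\rangle,\qquad s>0 .
\]
By C1 and dominated convergence, as $s\to\infty$,
\[
(4\pi s)^{q/2}\langle\zeta,e^{s\Delta}\zeta\rangle=\iint e^{-|x-y|^2/(4s)}\zeta(x)\zeta(y)\,dx\,dy\longrightarrow\Big(\int\zeta\Big)^2\in(0,\infty).
\]
The same holds in the second model, so $q=q'$. The statement on minimality follows because every model has a reduced version.

For Gaussian factors, $V(\xi_0)$ is distributed as $\sum_lb_l(N_l^2/4-1/2)$, with independent standard normal $N_l$. By (A), this law is the same in both models. Its cumulants give all the power sums of the $b_l$, which determine these numbers with their multiplicities.
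\end{proof}

\begin{theorem}\label{T:rigid}
\begin{itemize}
\item[(i)] If two equivalent models satisfy C1--C3 and $q\le3$, there is a rigid motion $R$, possibly reversing orientation, such that $U=U'\circ R$ and $g_i=g_i'\circ R$ for all $i$.
\item[(ii)] For each $q\ge4$ there are two models of the form \eqref{E:add}, satisfying C1--C3 and generating the same law, whose channels are not related by a rigid motion. They can be chosen with Gaussian factors. They can also be chosen so that their potentials are not related by a rigid motion.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The preceding proof shows that $q=q'$, that $\cK=\cK'=\{0\}$, and that $V$ and $\Delta$ are linked. The case $q=0$ is trivial. Otherwise $r\ge1$. By (A), a Gram determinant from $\cS$ vanishes identically in one model if and only if it does in the other. So $r=r'$, and the same pairs $h_i$ serve in both. It is enough to find $R$ matching $V$ and the $g_i$, since $V$ determines $\zeta$ as the positive unit vector in $\ker H$.

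\emph{Step 1: matching sections.} Let $\mathcal T\subset\cS$ be countable and contain $V$ and the $g_i$. Apply (A) to the $m_{ij}$ and to the functions
\[
x\mapsto a\Big(x+\sum_ic_i\nabla h_i(x)\Big),\qquad a\in\mathcal T,\quad c\in\mathbb Q^r,
\]
which lie in $\cS$ by Proposition~\ref{P:flow}(i). Under these families of functions, the images of $\{\delta\ne0\}$ and $\{\delta'\ne0\}$ are $\sigma$-compact sets of probability one for the same law. They must intersect. So there are points $x,y$ with $\delta(x)\ne0$ at which all the corresponding values agree. The map
\[
\iota:\ x+\sum_ic_i\nabla h_i(x)\ \longmapsto\ y+\sum_ic_i\nabla h_i'(y),\qquad c\in\R^r,
\]
is then an isometry between two $r$-dimensional affine subspaces, and $a=a'\circ\iota$ on the first for all $a\in\mathcal T$. If $r=q$, take $R=\iota$. The remaining cases are $r=q-1$ with $q\in\{2,3\}$, and $(q,r)=(3,1)$.

\emph{Step 2: if $r=q-1$, both models are rotationally symmetric.} Let $\gamma(s)$ be a unit-speed arc in a level set of $h$ with $\delta\neq0$. All members of $\cS$ are constant on it. After a constant linear change of $h$, the vectors $\nu_i=\nabla h_i$ are orthonormal along $\gamma$.

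We claim that each $\nabla^2h_i$ has constant entries in the frame $(\dot\gamma,\nu_1,\dots,\nu_r)$. The entries
\[
\nu_j^\top\nabla^2h_i\,\nu_l=\tfrac12\{\Gamma(h_j,m_{il})+\Gamma(h_l,m_{ij})-\Gamma(h_i,m_{jl})\}
\]
are values of members of $\cS$, so they are constant. The trace is constant by Proposition~\ref{P:hess}(i), hence so is $\dot\gamma^\top\nabla^2h_i\,\dot\gamma$. Also $\nu_i^\top\nabla^2h_i\,\dot\gamma=0$, since $|\nu_i|=1$. As $q\le3$, at most one entry remains, up to symmetry. Its square is fixed by the Frobenius norm, which is constant by the same proposition. Continuity proves the claim.

Since $\dot\nu_i=\nabla^2h_i\,\dot\gamma$, the frame equations have constant coefficients. The arc and its frame are therefore an orbit of a one-parameter group $R_s$ of rigid motions. For $a\in\cS$, the value $a(\gamma(s)+\sum_ic_i\nu_i(s))$ does not depend on $s$, by Proposition~\ref{P:flow}(i). These points fill a neighbourhood of $\gamma(0)$. By analyticity, $a$ is invariant under $R_s$ everywhere.

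In particular $V$ is invariant, and so is the probability density $\zeta^2$. This excludes translations and screw motions. Thus $R_s$ is the group of rotations about an axis, which is a point when $q=2$. The same argument applies to the second model. Let $\rho$ and $\rho'$ be the distances to the two axes.

\emph{Step 3: if $r=q-1$, the axes correspond.} Let $(m^{ij})$ be the inverse of $(m_{ij})$. On $\{\delta\ne0\}$ define
\[
X_i=\tfrac12\sum_j\{m^{ij}Z(h_j)+Z(h_j)m^{ij}\},\qquad
\Delta_0=\sum_{i,j}\delta^{1/4}X_i\,\delta^{-1/2}m_{ij}\,X_j\,\delta^{1/4}.
\]
Move all functions to the left, using $[Z(h_j),a]=\Gamma(h_j,a)$. The fractional powers cancel. For a large integer $N$, the operator $\delta^N\Delta_0$ is a polynomial in the $Z(h_j)$ with coefficients in $\cS$, given by the same formula in both models. Hence $D=\delta^N(\Delta-\Delta_0)$ is linked.

Regard rotation-invariant functions as functions on a meridian half-plane, or on a half-line if $q=2$. Conjugation by $\sqrt\rho$ turns $\Delta$ into the flat Laplacian plus $1/(4\rho^2)$. It therefore turns $Z(h_j)=\frac12[\Delta,h_j]$ into its flat analogue. On the meridian, the $h_i$ are local coordinates with volume element $\delta^{-1/2}dh$. In these coordinates $X_i$ becomes the skew-symmetric operator with principal part $\partial_i$, namely $\delta^{1/4}\partial_i\delta^{-1/4}$. So $\Delta_0$ becomes $\sum_{i,j}\delta^{1/2}\partial_i\,\delta^{-1/2}m_{ij}\,\partial_j$, which is the flat Laplacian.

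Thus $D$ acts on invariant functions as multiplication by $w=\delta^N/(4\rho^2)$. This function is analytic, since $w=D1$. The spaces $\cH$ and $\cH'$ consist of invariant functions. If $\bar\chi$ is the rotational average of a test function $\chi$, it follows that
\[
J(w\chi)=J(w\bar\chi)=JD\bar\chi=D'J\bar\chi=w'J\chi .
\]
So $w\in\cS$, and (B) gives $\rho^2=\delta^N/(4w)\in\cS$.

Now include $\rho^2$ in $\mathcal T$. Since $\delta$ vanishes on the axis, the subspaces in Step 1 are full meridian planes, or lines through the centres if $q=2$. The isometry $\iota$ sends axis to axis. Extend it to a rigid motion $R$. For $a\in\mathcal T$, the functions $a$ and $a'\circ R$ are rotation invariant and agree on a meridian, so they agree everywhere.

\emph{Step 4: the case $(q,r)=(3,1)$.} On a connected regular level surface of $h_1$, the length $|\nabla h_1|$ is constant. The normal $\nabla h_1$ is an eigenvector of $\nabla^2h_1$, because $\nabla m_{11}$ is parallel to it. By Proposition~\ref{P:hess}(i), the surface has constant principal curvatures. Such a surface is part of a plane, a circular cylinder or a sphere (Levi-Civita 1937). All members of $\cS$ are constant on its parallel surfaces, by Proposition~\ref{P:flow}(i). By analyticity, the first two possibilities contradict $\cK=\{0\}$, and in the third all members of $\cS$ are radial. The same holds in the second model.

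The lines in Step 1 pass through the two centres. If $\iota$ matches the centres, we finish as in Step 3. Otherwise the restriction $v(s)$ of $V$ to the first line is even about two different points, and so has a period $p>0$. Measure $s$ from the first centre, and let $\zeta(s)$ be the radial profile of $\zeta$, extended evenly. Then $u(s)=s\zeta(s)$ is a nonzero $L^2(\R)$ solution of $\ddot u=vu$. Since $v$ is bounded, $\dot u\in L^2(\R)$ as well. The Wronskian of $u$ and $u(\cdot+p)$ is constant and integrable, hence zero. The two functions have equal norms, so $u(\cdot+p)=\pm u$. This is impossible in $L^2(\R)$, and (i) is proved.

(ii) We use transplantation, in the spirit of Sunada (1985) and Jakobson et al.\ (2006). For $(x,y)\in\R^3\times\R$, let
\[
p(x,y)=|x|^4-6|x|^2y^2+y^4 .
\]
Fix $0\le\beta<1/2$. For $\sigma=\pm1$, let $\zeta_\sigma$ be the positive normalized ground state of
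\[
-\Delta+\tfrac14(|x|^2+y^2)+\beta\sin(\sigma p).
\]
It is analytic, decays exponentially and is invariant under rotations of $x$. So $U_\sigma=-2\log\zeta_\sigma$ satisfies C1, and it is quadratic when $\beta=0$. Let $\xi^\sigma$ be the corresponding diffusion. We show that the law of the process $\sigma p(\xi^\sigma_t)$ does not depend on $\sigma$.

On the plane, put $\tilde p(a,b)=\operatorname{Re}(a+ib)^4$ and
\[
\tilde H=-\Delta+\tfrac14(a^2+b^2)+\beta\sin\tilde p .
\]
Both are invariant under the symmetry group of the square. At $\beta=0$ the eigenvalues of $\tilde H$ are $1,2,2,3,\dots$, and the eigenspace for $2$ carries the standard two-dimensional representation of that group. For $\beta<1/2$, the spectral subspace $\mathcal E$ for $(3/2,5/2)$ varies continuously with $\beta$, so it carries the same representation. This representation is irreducible over $\mathbb C$. Hence $\mathcal E$ is an eigenspace, and any bounded operator commuting with the group has a scalar compression to $\mathcal E$.

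The map $F(|x|,y)\mapsto\sqrt{2\pi}\,aF(|a|,b)$ is unitary from the invariant functions in $L^2(\R^4)$ onto the functions in $L^2(\R^2)$ that are odd in $a$. It intertwines the two Laplacians. For $\sigma=-1$, follow it by a rotation through $\pi/4$, which reverses the sign of $\tilde p$. In both cases $\sigma p$ becomes $\tilde p$, and the operator becomes $\tilde H$, restricted to the functions that are odd under one reflection of the square.

The lowest eigenvalue of either restriction is within $\beta$ of $2$. So $\zeta_\sigma$ becomes a unit vector $e_\sigma\in\mathcal E$. As in \eqref{E:word}, for bounded Borel $F_j$,
\[
\E\prod_jF_j(\sigma p(\xi_j^\sigma))=\langle e_\sigma,Be_\sigma\rangle ,
\]
where $B$ is a product of functions of $\tilde p$ and of $\tilde H$ that does not depend on $\sigma$. The compression of $B$ to $\mathcal E$ is scalar, so the two expectations agree.

For $q\ge4$, append $q-4$ independent standard Ornstein--Uhlenbeck factors $\xi_{tl}$, and set
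\[
Y_t=\sigma p(\xi_t^\sigma)\phi_1+\sum_{l=5}^q\xi_{tl}\phi_l+\varepsilon_t
\]
with any fixed noise law. The two series have the same law. Since $\Delta p=8|x|^2-24y^2$ is nondegenerate, the signal is invariant in no direction, and both models are reduced. A rigid motion matching the channels would send $p$ to $-p$, and hence $\Delta p$ to $-\Delta p$. This is impossible, as the signatures are $(3,1)$ and $(1,3)$.

Finally, let $\beta>0$. A rigid motion matching the potentials would match the functions $V$. It would fix the origin, because the sine terms are bounded. It would then send $\sin p$ to $-\sin p$, and so $p$ to $-p$ near the origin. This gives the same contradiction.
\end{proof}

\begin{theorem}\label{T:est}
Suppose that the curves are generated by a model $\theta_0$ of dimension $q$ satisfying C1--C5.
\begin{itemize}
\item[(i)] There is $n_0$, depending on $\theta_0$ and $(\epsilon_n)$, such that for $n\ge n_0$,
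\[
\Pr(\hat q_n\ne q)\le4\exp\Big(-\frac{1-\lambda}{4(1+\lambda)}\,n\epsilon_n^2\Big).
\]
If $n\epsilon_n^2/\log n\to\infty$, then almost surely $\hat q_n=q$ for all large $n$. For any prescribed $s_n=o(n)$, a single choice of $(\epsilon_n)$ gives error probability $O(e^{-s_n})$ at every such model.
\item[(ii)] Suppose that $K(x,\cdot)$ is not a point mass for some $x$. If an estimator $\tilde q_n$ is consistent for all series satisfying C1--C5, then $n^{-1}\log\Pr(\tilde q_n\ne q)\to0$ under $\theta_0$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Give $\Theta_{q,m}$ the topology of locally uniform convergence of all derivatives of $U$ and of each $g_i$. The bounds in C4 pass to limits and imply C1 and C2. The normalization passes to limits by dominated convergence, and $\kappa$ is continuous. So each $\Theta^j$ is compact, by the Arzel\`a--Ascoli theorem.

Along a convergent sequence, the initial densities converge in $L^1$ and the drifts converge locally in $C^1$. The limiting diffusion does not explode. Coupling the initial values and using one Brownian motion, Gronwall's inequality up to the exit time from a large ball gives convergence of the finite-dimensional laws. Hence each $\mu_k$ is continuous on $\Theta^j$.

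Choose $j_0$ with $\theta_0\in\Theta^{j_0}$. Let $\mathcal W$ be the union of those $\Theta^j$, $j<j_0$, whose dimension is not $q$. By Theorem~\ref{T:dim}, no member of $\mathcal W$ is equivalent to $\theta_0$. By compactness, there are $k_0$ and $\eta>0$ such that
\[
\max_{k\le k_0}\frac{|\mu_k(\theta)-\mu_k(\theta_0)|}{k}\ge\eta\qquad\text{for all }\theta\in\mathcal W .
\]
Once $n\ge2k_0$ and $2\epsilon_n<\eta$, the event $D_n(\theta_0)\le\epsilon_n$ therefore implies $\hat q_n=q$.

We use the Hoeffding inequality of Fan et al.\ (2021, Theorem 1). Suppose that the transition operator of a stationary Markov chain has norm at most $\lambda<1$ on centred $L^2$ functions. Then a centred sum of $N$ successive values of a $[-1,1]$-valued function of the chain is sub-Gaussian with variance proxy $cN$, where $c=(1+\lambda)/(1-\lambda)$.

Split the sum defining $\hat\mu_k$ according to $t$ modulo $\ell+1$. Within each class, the disjoint blocks $(\xi_{t+j},Y_{t+j})_{0\le j\le\ell}$ form such a chain, because consecutive blocks interact only through one transition of $\xi$. By H\"older's inequality, the full centred sum has variance proxy $c(\ell+1)(n-\ell)$. Since $\ell+1\le k\le n/2$,
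\[
\Pr\{|\hat\mu_k-\mu_k(\theta_0)|>k\epsilon_n\}\le2\exp\{-nk\epsilon_n^2/(4c)\}.
\]
Summing over $k$ gives the stated bound for large $n$. Almost sure convergence follows from the Borel--Cantelli lemma. For the last claim, take $\epsilon_n=\{\max(s_n,1)/n\}^{1/4}$.

(ii) Choose $l$ such that the conditional variance of $\tau_l(Y_t)$ given $\xi_t=x$ is not identically zero. Add an independent standard Ornstein--Uhlenbeck factor with coordinate $z$. For $0<\alpha<1$, use the channel
\[
K_\alpha((x,z),dy)=\Big[1+\frac\alpha2\,\{\tau_l(y)-g_l(x)\}\sin z\Big]K(x,dy).
\]
Its responses are $g_i(x)+(\alpha/2)c_i(x)\sin z$, where $c_i(x)$ is the covariance of $\tau_i$ and $\tau_l$ under $K(x,\cdot)$. The product $\tau_i\tau_l$ is a combination of the functions associated with $u_i\pm u_l$. By the Leibniz rule, C4 thus holds with a larger $m$. Conditions C1, C2 and C5 also hold.

The functions $1$, $\sin z$ and $\cos z$ are linearly independent, and $c_l\not\equiv0$. So any direction that leaves all the new responses invariant has no $z$ component and leaves all $g_i$ invariant. A violation of C3 in the new model would therefore give one in $\theta_0$. Hence the new model is reduced and has dimension $q+1$.

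Its law for $(Y_1,\dots,Y_n)$ is at most $(1+\alpha)^n$ times the law under $\theta_0$. Consistency at the new model gives
\[
1-o(1)\le(1+\alpha)^n\Pr{}_{\theta_0}(\tilde q_n=q+1).
\]
Since $\alpha$ is arbitrary, the claim follows.
\end{proof}

\section{Discussion}\label{S:disc}

Bathia et al.\ (2010) showed that serial dependence identifies a linear dimension in the presence of unknown white noise. For analytic Langevin factor models, it also identifies the number of nonlinear factors. That number is unchanged by processing the curves, as long as C2 and C3 continue to hold. It remains identifiable in dimensions four and higher, where the model itself may not be. It counts Euclidean factors, and so can exceed the dimension of the set traced by the signal: $G(x)=|x|^2\phi_1$ traces a half-line but requires $q$ factors.

The proofs use reversibility to construct $J$, the constant diffusion matrix to make $L_z$ rational in $z$, and analyticity to continue identities globally. We make no claim for irreversible factors or merely continuous channels. The error bound is pointwise in the model. Finally, $\hat q_n$ requires optimization over infinite-dimensional compact sets, and we do not know whether a computationally efficient estimator has the same guarantee.

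\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alexandrino, M. M., T\"oben, D. (2008). Equifocality of a singular Riemannian foliation. \emph{Proc. Amer. Math. Soc.} 136.

Assaad, O. J. (2026). Reconstruction of heat geometry from a scalar process. arXiv:2609.27967.

Bakry, D., Gentil, I., Ledoux, M. (2014). \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer.

Bathia, N., Yao, Q., Ziegelmann, F. (2010). Identifying the finite dimensionality of curve time series. \emph{Ann. Statist.} 38.

Dembo, A., Peres, Y. (1994). A topological criterion for hypothesis testing. \emph{Ann. Statist.} 22.

Fan, J., Jiang, B., Sun, Q. (2021). Hoeffding's inequality for general Markov chains and its applications to statistical learning. \emph{J. Mach. Learn. Res.} 22.

Fonseca, R. V., Pinheiro, A. (2018). Wavelet estimation of the dimensionality of curve time series. arXiv:1809.00737.

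Gassiat, \'E., Le Corff, S., Leh\'ericy, L. (2020). Identifiability and consistent estimation of nonparametric translation hidden Markov models with general state space. \emph{J. Mach. Learn. Res.} 21.

Gordan, P., Noether, M. (1876). Ueber die algebraischen Formen, deren Hesse'sche Determinante identisch verschwindet. \emph{Math. Ann.} 10.

Gross, R. (2020). Brownian motion can feel the shape of a drum. arXiv:2011.14153.

Gulati, P., Abdelaleem, E., Sederberg, A., Nemenman, I. (2026). Mutual information and task-relevant latent dimensionality. arXiv:2602.08105.

Hall, P., Vial, C. (2006). Assessing the finite dimensionality of functional data. \emph{J. R. Stat. Soc. B} 68.

H\"alv\"a, H., Le Corff, S., Leh\'ericy, L., So, J., Zhu, Y., Gassiat, \'E., Hyv\"arinen, A. (2021). Disentangling identifiable features from noisy data with structured nonlinear ICA. arXiv:2106.09620.

Hartman, P., Nirenberg, L. (1959). On spherical image maps whose Jacobians do not change sign. \emph{Amer. J. Math.} 81.

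Hasan, A., Pereira, J. M., Farsiu, S., Tarokh, V. (2020). Identifying latent stochastic differential equations. arXiv:2007.06075.

Hu, Y., Shum, M. (2012). Nonparametric identification of dynamic models with unobserved state variables. \emph{J. Econometrics} 171.

Jakobson, D., Levitin, M., Nadirashvili, N., Polterovich, I. (2006). Spectral problems with mixed Dirichlet--Neumann boundary conditions: isospectrality and beyond. \emph{J. Comput. Appl. Math.} 194.

Kalman, R. E. (1963). Mathematical description of linear dynamical systems. \emph{J. SIAM Control} 1.

Leh\'ericy, L. (2019). Consistent order estimation for nonparametric hidden Markov models. \emph{Bernoulli} 25.

Levi-Civita, T. (1937). Famiglie di superficie isoparametriche nell'ordinario spazio euclideo. \emph{Atti Accad. Naz. Lincei Rend.} 26.

Mendes, R. A. E., Radeschi, M. (2020). Laplacian algebras, manifold submetries, and the inverse invariant theory problem. \emph{Geom. Funct. Anal.} 30.

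Pinheiro, A., Vidakovic, B. (1997). Estimating the square root of a density via compactly supported wavelets. \emph{Comput. Statist. Data Anal.} 25.

Singer, A., Coifman, R. R. (2008). Non-linear independent component analysis with diffusion maps. \emph{Appl. Comput. Harmon. Anal.} 25.

Sunada, T. (1985). Riemannian coverings and isospectral manifolds. \emph{Ann. of Math.} 121.

Wang, Y., Wang, W., Li, H., Gong, M., Zhang, K. (2026). Disentangling continuous-time latent dynamics: identifiability of latent SDEs via diffusion shifts. arXiv:2606.28228.

Wienholtz, E. (1958). Halbbeschr\"ankte partielle Differentialoperatoren zweiter Ordnung vom elliptischen Typus. \emph{Math. Ann.} 135.

\endgroup
\end{document}
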